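# THE RATE $n^{-2/3}$ IS NOT ATTAINABLE FOR NEARLY CONVEX SETS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a probability measure on the unit square with a bounded density. For $n$ points of the square, let $D_n^\tau$ be the largest deviation of their empirical measure from $\mu$ over all simple polygons whose reflex angles exceed $\pi$ by at most $\tau$ in total. For $\tau=0$ this is the isotrope discrepancy, which for uniform $\mu$ is known to be at least of order $n^{-2/3}$. It is proved that, for $(\log n)^{-2}\le\tau\le1$, every choice of points has
$$D_n^\tau\ge c\,\tau^{1/3}n^{-2/3}(\log n)^{2/3}.$$
For uniform $\mu$, some infinite sequence has $D_n^1=O(n^{-2/3}(\log n)^{5/3})$. For $\tau=0$, some continuous densities arbitrarily close to the uniform one admit no rate better than $n^{-5/8}$, up to a logarithmic factor, while every bounded density admits $n$-point sets with this rate. The exact order for $\tau=0$ and uniform $\mu$ remains open.

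*AMS 2020 subject classifications.* Primary 11K38; Secondary 60F15, 42B10, 65D32.

*Key words and phrases.* Isotrope discrepancy, irregularities of distribution, total curvature, empirical distributions, wave packets.

## 1. Introduction and main results.

Let $\omega=\{\mathbf x_i\}$ be a sequence of points in $[0,1]^k$, let $\mu_n^\omega$ be the empirical measure of its first $n$ terms, and let $\mu$ be a probability measure on $[0,1]^k$. The isotrope discrepancy $D_n(\omega,\mu)$ is the supremum of $|\mu_n^\omega(A)-\mu(A)|$ over all convex measurable sets $A$. Building on Zaremba (1970), Schmidt (1975) showed that for uniform $\mu$ and every $\omega$
$$D_n(\omega,\mu)\ge c_k\,n^{-2/(k+1)}.\tag{1}$$
Stute (1977) proved that for $k\ge4$ random sequences attain this rate up to a logarithmic factor whenever $\mu$ has a bounded density, and he asked for sequences attaining it exactly. For $k\ge4$ the logarithm can be removed; see Kur, Dagan and Rakhlin (2019).

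The plane is different. Random points obey a law of the iterated logarithm there (Philipp (1973)), so they are far from (1). Beck (1988) constructed $n$-point sets with
$$D_n=O(n^{-2/3}(\log n)^4)\tag{2}$$
for uniform $\mu$. For a smooth convex domain of positive curvature, Brandolini, Colzani, Gigante and Travaglini (2015) obtained $n^{-2/3}\log n$, with a constant depending on the domain. For triangles, Smirnov (2026) has recently shown that the logarithm in the classical upper bound is superfluous. It is therefore natural to ask whether the rate $n^{-2/3}$ itself can be reached.

We shall see that it cannot once convexity is relaxed by an arbitrarily small amount. From now on $k=2$, $K=[0,1]^2$, and $\lambda$ is Lebesgue measure. We assume that $\mu$ is carried by $K$ and that
$$\mu\le R\lambda\qquad\text{for some }R<\infty.\tag{3}$$
Let $\mathscr P_\tau$ be the class of closed simple polygons in $\mathbb R^2$, with any number of vertices, whose interior angles $\alpha_i$ satisfy $\sum_i(\alpha_i-\pi)_+\le\tau$. Equivalently, the boundary has total absolute curvature at most $2\pi+2\tau$. Put
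$$D_n^\tau(\omega,\mu)\equiv\sup_{A\in\mathscr P_\tau}|\mu_n^\omega(A)-\mu(A)|.$$
The class $\mathscr P_0$ consists of the convex polygons, and approximation shows that $D_n^0=D_n$.

**THEOREM 1.1.** *Suppose that $\mu$ satisfies (3). There is $c>0$, depending only on $R$, such that for every sequence $\omega$ in $K$, every $n\ge3$ and every $\tau$ with $(\log n)^{-2}\le\tau\le1$,*
$$D_n^\tau(\omega,\mu)\ge c\,\tau^{1/3}n^{-2/3}(\log n)^{2/3}.$$
*The same holds if $\mu_n^\omega$ is replaced by any probability measure on $K$ with at most $n$ support points.*

Thus $n^{2/3}D_n^\tau\to\infty$ for every sequence and every fixed $\tau>0$. This remains true for $\tau=\tau_n\to0$, provided $\tau_n(\log n)^2\to\infty$. At $\tau=(\log n)^{-2}$ the bound has the order of (1). I know of no earlier bound above $n^{-2/3}$ for regions of bounded total curvature. Schmidt's proof uses caps of a single size, whereas Theorem 1.1 collects contributions from about $\log n$ sizes.

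The next result shows that the power of $n$ in Theorem 1.1 is correct, so that the enlarged class behaves like the convex sets up to logarithms.

**THEOREM 1.2.** *Let $\mu$ be uniform on $K$. There is an infinite sequence $\omega$ in $K$ with*
$$D_n^1(\omega,\mu)=O(n^{-2/3}(\log n)^{5/3}).$$

For fixed $0<\tau\le1$ and uniform $\mu$, the best rate for a sequence is therefore determined within a factor $\log n$, and a power of the logarithm is necessary.

One may instead keep the convex sets and perturb the measure. Then even the exponent changes.

**THEOREM 1.3.** (a) *For each $0<\varepsilon<1$ there are a measure $\mu$ with a continuous density $f$ on $K$, $|f-1|\le\varepsilon$, and a constant $c>0$ such that for all $\omega$ and all $n\ge2$*
$$D_n(\omega,\mu)\ge c\,n^{-5/8}(\log n)^{-21/8}.$$

(b) *If $\mu$ satisfies (3), then for each $n$ there are $n$ points with $D_n\le Cn^{-5/8}$, where $C$ depends only on $R$.*

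**REMARK.** These results do not decide whether (1) is sharp for exactly convex sets and exactly uniform $\mu$ in the plane. The allowance $\tau>0$ enters through Lemma 2.1, and I have not been able to dispense with it.

Several tools are borrowed. The proof of Theorem 1.1 uses directional decompositions of the kind found in Candès and Donoho (2004), positive band-limited kernels as in Montgomery (1994), and the mean square identity for half-planes (cf. Alexander (1990)). The new step is the comparison of different lengths in Lemma 2.3. Theorem 1.2 follows the semi-random strategy of Beck (1988), and Theorem 1.3(b) is a routine use of stratified sampling.

## 2. Proof of Theorem 1.1.

We examine $\sigma\equiv\mu_n^\omega-\mu$ on thin parallelograms of length $\ell$ and height $w$. Large deviations on such sets must be rare, since otherwise a line with many small teeth would have large discrepancy (Lemmas 2.1 and 2.2). The remaining deviations carry little energy (Lemma 2.3). This is incompatible with $\mu_n^\omega$ having only $n$ atoms (Lemma 2.4).

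In this section $C$ and $c$ depend only on $R$. Points are written $(x,y)$ and frequencies $\zeta=(\xi,\eta)$, with $\hat F(\zeta)=\int e^{-2\pi i\zeta\cdot z}F(z)\,dz$. A dyadic number is an integer power of $2$. For a measure, $\|\cdot\|_1$ denotes total variation.

Put $L=\log n$, fix $0<\varepsilon<\frac12$, and suppose that
$$|\sigma(A)|\le D\equiv\varepsilon\,\tau^{1/3}n^{-2/3}L^{2/3}\qquad\text{for all }A\in\mathscr P_\tau.\tag{4}$$
We derive a contradiction for small $\varepsilon$ and large $n$. This suffices, because $D_n^\tau\ge1/n$ always.

Choose dyadic numbers $\ell_0$ and $w_0$ within a factor $2$ of $(L/(n\tau))^{1/3}$ and $n^{-2/5}$, respectively. Then
$$nD\ell_0\asymp\varepsilon L,\qquad \frac{nD^2}{\tau\ell_0}\asymp\varepsilon^2L,\qquad\frac{\tau\ell_0^2}{D}\asymp\frac1\varepsilon.\tag{5}$$
Below, $\ell\in[\ell_0,1]$ and $w\in(0,w_0]$ are dyadic, and $|\theta|\le5$.

Let $t(u)=(1-|u|)_+$ and $\kappa=\kappa_\ell=64D/(\tau\ell)$. Define $H=H_{\ell,\theta}$ and $W=W_{\ell,\theta}$ by
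$$H(x,y)=\int t\Big(\frac{x'-x}{\ell}\Big)\,\chi\{y'\le y+\theta(x'-x)\}\,\sigma(dx',dy'),$$
$$W(x,y)=\sup_{h\in\mathbb R}\,[H(x,y)-H(x,y+h)-\kappa|h|]\ \ge0.$$
By right continuity, rational $h$ suffice, so $W$ is measurable. The function $H-W=\inf_h[H(x,y+h)+\kappa|h|]$ is $\kappa$-Lipschitz in $y$. By (3), $H+R\ell y$ is nondecreasing in $y$. Hence
$$W+\kappa'y\ \text{ is nondecreasing in }y,\qquad\text{where }\kappa'\equiv R\ell+\kappa.\tag{6}$$

**LEMMA 2.1.** *$W$ has compact support and $\|W\|_1\le CD\ell$.*

**PROOF.** For $-1\le r\le1$ put $r_-=\max(0,-r)$ and
$$\varphi_r^-(u)=r_-\min\{1,(2-|u|)_+\},\qquad\varphi_r^+(u)=\varphi_r^-(u)+(\min\{1,t(u)-r\}-r_-)_+.$$
These functions are piecewise linear and vanish for $|u|\ge2$. Their derivatives have total variation at most $8$.

The inequalities $\varphi_r^-(u)<s\le\varphi_r^+(u)$ hold exactly when $0<s\le1$ and $-s<r\le t(u)-s$. Likewise, $\varphi_r^-(u)\le s<\varphi_r^+(u)$ holds exactly when $0\le s<1$ and $-s\le r<t(u)-s$. Using the first fact for $h>0$ and the second for $h<0$, we get
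$$\int_{-1}^1[\chi\{v\le h\varphi_r^+(u)\}-\chi\{v\le h\varphi_r^-(u)\}]\,dr=t(u)[\chi\{v\le h\}-\chi\{v\le0\}].\tag{7}$$

Fix $b$ and $x_0$, and put $x_i=x_0+4\ell i$, $y_i=b+\theta x_i$ and $h_*=\tau\ell/8$. Take finitely many numbers $h_i$ with $\sum|h_i|\le h_*$, and set
$$F_r^\pm(x)=b+\theta x+\sum_ih_i\varphi_r^\pm((x-x_i)/\ell).$$
The slope of $F_r^\pm$ has total variation at most $\tau$. So the region below its graph agrees on $K$ with a polygon of $\mathscr P_\tau$. Integrating (7) against $\sigma$ and using (4), we obtain
$$\Big|\sum_i[H(x_i,y_i+h_i)-H(x_i,y_i)]\Big|\le4D\qquad\text{if }\sum|h_i|\le h_*.\tag{8}$$

Note that $\kappa=8D/h_*$. An increment $|h|>h_*$ splits into at most $2|h|/h_*$ increments of size at most $h_*$. By (8) it changes $H$ by at most $\kappa|h|$. Thus only $|h|\le h_*$ matters in the definition of $W$, and $W$ vanishes outside $[-1,2]\times[-7,7]$.

Any finitely many $h_i$ with $|h_i|\le h_*$ can be arranged in at most $1+2\sum|h_i|/h_*$ groups, to each of which (8) applies. Hence
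$$\sum_i[H(x_i,y_i)-H(x_i,y_i+h_i)]\le4D+\kappa\sum_i|h_i|.$$
It follows that $\sum_iW(x_i,y_i)\le4D$. Integrate over $0\le x_0<4\ell$ and $|b|\le17$. □

Next we recover the frequency bands of $\sigma$ from the functions $H$. Fix smooth even functions with the following properties:

- $a\ge0$ is supported in $\frac12\le|v|\le2$, and $\sum_{j\in\mathbb Z}a(2^jv)=1$ for $v\ne0$.
- $\gamma$ is supported in $[-\frac12,\frac12]$, and $\int\gamma\hat t=1$.
- $\phi$ equals $1$ on $[-3,3]$ and is supported in $[-4,4]$.
- $\tilde a$ and $\tilde\gamma$ equal $1$ on the supports of $a$ and $\gamma$, and are supported in $\frac14\le|v|\le4$ and $[-1,1]$, respectively.

With $u=\ell(\xi+\theta\eta)$ and $v=w\eta$, let $T=T_{\ell,\theta,w}$ and $\Pi=\Pi_{\ell,\theta,w}$ be the convolution operators with multipliers
$$2\pi i\,v|v|\,a(v)\gamma(u)\phi(\xi/\eta)\qquad\text{and}\qquad\tilde a(v)\tilde\gamma(u).$$
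Then $\Pi$ is symmetric and $\Pi T=T$.

We have $\xi/\eta=-\theta+(w/\ell)u/v$ and $w\le\ell$. So both multipliers are uniformly smooth in $(u,v)$, and so is the first one divided by $v$. The $L^1$ norm of a kernel is unchanged by a linear change of the frequency variables. Therefore, for $p=1,\infty$,
$$\|\Pi F\|_p+\|TF\|_p\le C\|F\|_p,\qquad\|TF\|_p\le Cw\|\partial_yF\|_p.\tag{9}$$

The measure $\partial_yH$ has Fourier transform $\ell\,\hat t(u)\hat\sigma$ and total variation at most $2\ell$. Define $g_w$ by $\hat g_w=a(w\eta)\phi(\xi/\eta)\hat\sigma$. The substitution $\theta\mapsto u$ gives, for every $\ell$,
$$g_w=w^{-2}\int_{-5}^5T_{\ell,\theta,w}H_{\ell,\theta}\,d\theta.\tag{10}$$
The range of integration is large enough, since the multiplier of $T$ vanishes unless $|\xi/\eta|\le4$ and $|\theta+\xi/\eta|\le1$.

Write $H=G+B$, where
$$G=(H-W)+\min(W,\kappa w),\qquad B=(W-\kappa w)_+.$$
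Let $s_{\ell,w}$ and $e_{\ell,w}$ be the right side of (10) with $G$ and $B$, respectively, in place of $H$. Then $g_w=s_{\ell,w}+e_{\ell,w}$, and all three functions lie in $L^1\cap L^\infty$. Put $E_{\ell,w}=\int_{-5}^5\|TB\|_1\,d\theta$. Since $\Pi T=T$, every bounded $F$ satisfies
$$|\langle F,e_{\ell,w}\rangle|\le w^{-2}E_{\ell,w}\sup_\theta\|\Pi_{\ell,\theta,w}F\|_\infty.\tag{11}$$

**LEMMA 2.2.** *We have $\|TG\|_\infty\le C\kappa w$ and*
$$\sum_wE_{\ell,w}\le CD\ell\log\frac{\ell}{\varepsilon\ell_0}.$$

**PROOF.** The first bound follows from (9), applied separately to the two terms of $G$.

For the second, write $B=B_1+B_2$ with $B_2=(W-\kappa'w)_+$. Then $0\le B_1\le\min(W,\kappa'w)\chi\{W>\kappa w\}$. For fixed $x$, the function $B_2$ has compact support in $y$. By (6) it decreases at rate at most $\kappa'$, and it decreases only where it is positive. Its total increase equals its total decrease, so
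$$\|\partial_yB_2\|_1\le2\kappa'\lambda\{W>\kappa'w\}.$$
By (9),
$$\|TB\|_1\le C\int_{\{W>\kappa w\}}\min(W,\kappa'w)\,d\lambda.$$
Summing over dyadic $w$ under the integral gives at most $C(1+\log(\kappa'/\kappa))\|W\|_1$. By (5), $\kappa'/\kappa\le C\varepsilon^{-1}(\ell/\ell_0)^2$. Now apply Lemma 2.1. □

**LEMMA 2.3.** *As $n\to\infty$,*
$$n\sum_ww^2\|s_{\ell_0,w}\|_2^2\le C\varepsilon^2L\log(1/\varepsilon)+o(1).$$

**PROOF.** Let $\ell'\in\{\ell/2,\ell,2\ell\}\cap[\ell_0,1]$. The multipliers of $\Pi_{\ell,\theta,w}$ and $T_{\ell',\theta',w}$ have disjoint supports unless $|\theta-\theta'|\le Cw/\ell$. Hence Lemma 2.2 gives
$$\|\Pi_{\ell,\theta,w}s_{\ell',w}\|_\infty\le Cw^{-2}\cdot\frac w\ell\cdot\kappa_\ell w=C\kappa_\ell/\ell.\tag{12}$$

For $\ell<1$, consider
$$\Delta_{\ell,w}\equiv s_{\ell,w}-s_{2\ell,w}=e_{2\ell,w}-e_{\ell,w}.$$
Pair the first expression with the second. By (11) and (12),
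$$w^2\|\Delta_{\ell,w}\|_2^2\le C(\kappa_\ell/\ell)(E_{\ell,w}+E_{2\ell,w}).$$
By Lemma 2.2 it follows that
$$\sum_ww^2\|\Delta_{\ell,w}\|_2^2\le\frac{CD^2}{\tau\ell}\log\frac{\ell}{\varepsilon\ell_0}.\tag{13}$$

For $\ell=1$, pair $s_{1,w}$ with $g_w-e_{1,w}$. We have $\|TH\|_1\le Cw$ by (9). So (10)–(12) give $w^2\|s_{1,w}\|_2^2\le C\kappa_1(w+E_{1,w})$. Since $\kappa_1\le Cn^{-2/3}L^2$,
$$n\sum_ww^2\|s_{1,w}\|_2^2\le Cn\kappa_1(w_0+DL)=o(1).$$

Finally, $s_{\ell_0,w}=s_{1,w}+\sum_{\ell_0\le\ell<1}\Delta_{\ell,w}$. Apply Minkowski's inequality to (13), sum the resulting series over dyadic $\ell$, and use (5). □

The fact that $\mu_n^\omega$ has only $n$ atoms is used in the next lemma alone. Let $\Psi^{(w)}$ denote the part of a function $\Psi$ with frequencies in the band $\frac12\le w|\eta|\le2$.

**LEMMA 2.4.** *There is a Schwartz function $\Psi$ with the following properties.*

(i) *$\int\Psi\,d\sigma\ge cL$ and $\|\Psi\|_2\le CL$.*

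(ii) *On the support of $\hat\Psi$, we have $|\xi|\le|\eta|+1/w_0$ and $|\eta|\le Cn$.*

(iii) *For all $w$ and $\theta$, we have $\|\Pi_{\ell_0,\theta,w}\Psi\|_\infty\le Cnw^2$ and $\|\Psi^{(w)}\|_2^2\le Cnw^2$.*

**PROOF.** Fix a Schwartz function $\psi\ge0$ that is at least $1$ on $K$ and has spectrum in $[-1,1]^2$. Put $c_0=(2R\int\psi)^{-1}$.

For each dyadic $\rho\in[w_0,\ell_0]$, let $h=c_0/(n\rho)$, $J=\lceil\rho/h\rceil$, and $\theta_j=j/J$ for $1\le j\le J$. Let
$$U(x,y)=(x/\rho,\,(y-\theta_jx)/h),\qquad\Psi_{\rho,j}=\sum_{\mathbf p}\psi(U-\mathbf p).$$
Here the sum runs over those $\mathbf p\in\mathbb Z^2$ for which $U^{-1}(\mathbf p+[0,1)^2)$ contains an atom of $\mu_n^\omega$.

There are at most $n$ terms, so $\int\Psi_{\rho,j}\,d\lambda\le1/(2R)$. Also $0\le\Psi_{\rho,j}\le C$, and $\Psi_{\rho,j}\ge1$ at every atom. Hence $\|\Psi_{\rho,j}\|_2\le C$ and, by (3), $\int\Psi_{\rho,j}\,d\sigma\ge\frac12$. The spectrum of $\Psi_{\rho,j}$ lies in
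$$|\xi+\theta_j\eta|\le1/\rho,\qquad|\eta|\le1/h.\tag{14}$$

Put $\Psi_\rho=J^{-1}\sum_j\Psi_{\rho,j}$ and $\Psi=\sum_\rho\Psi_\rho$. The number of values of $\rho$ is of order $L$, which proves (i). Property (ii) follows from (14).

A value of $\rho$ contributes to (iii) only if $h\le4w$, that is, only if
$$1/\rho\le4nw/c_0.\tag{15}$$
In that case $Jw/\rho\ge\frac14$. Since $\rho\le\ell_0$, (14) shows that $\Pi_{\ell_0,\theta,w}\Psi_{\rho,j}=0$ unless $|\theta-\theta_j|\le8w/\rho$. This leaves at most $CJw/\rho$ indices $j$. So $\|\Pi_{\ell_0,\theta,w}\Psi_\rho\|_\infty\le Cw/\rho$ by (9).

Similarly, each frequency of the band lies in at most $CJw/\rho$ of the sets (14). By Plancherel's theorem and the Cauchy–Schwarz inequality, $\|\Psi_\rho^{(w)}\|_2\le C(w/\rho)^{1/2}$. Summing both bounds over the dyadic $\rho$ that satisfy (15) proves (iii). □

We can now finish the proof. Put $a_0(\eta)=1-\sum_{w\le w_0}a(w\eta)$. This function lies between $0$ and $1$ and vanishes for $|\eta|\ge1/w_0$. By (ii), $\phi(\xi/\eta)=1$ wherever $a(w\eta)\hat\Psi\ne0$. Therefore
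$$\int\Psi\,d\sigma=\int a_0\,\hat\sigma\,\overline{\hat\Psi}\,d\zeta+\sum_w\langle e_{\ell_0,w},\Psi\rangle+\sum_w\langle s_{\ell_0,w},\Psi\rangle.\tag{16}$$
Again by (ii), only $O(L)$ values of $w$ contribute.

For a unit vector $\mathbf e$, the function $r\mapsto\sigma\{z:z\cdot\mathbf e\le r\}$ is bounded by $D$. It vanishes outside an interval of length $\sqrt2$, because $\sigma$ has total mass zero. Plancherel's theorem and integration over $\mathbf e$ give
$$\int|\hat\sigma(\zeta)|^2|\zeta|^{-3}\,d\zeta\le CD^2.$$
The first integral in (16) extends only over $|\zeta|\le3/w_0$. Its modulus is thus at most $CDw_0^{-3/2}L=o(1)$.

By (11), (iii), Lemma 2.2 and (5), the second term is at most
$$Cn\sum_wE_{\ell_0,w}\le C\varepsilon L\log(1/\varepsilon).$$
By (iii), the Cauchy–Schwarz inequality and Lemma 2.3, the third term is at most
$$C\sum_wn^{1/2}w\|s_{\ell_0,w}\|_2\le C\varepsilon L(\log(1/\varepsilon))^{1/2}+o(L).$$
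Together with (i), these bounds give $cL\le C\varepsilon L\log(1/\varepsilon)+o(L)$. All error terms are uniform in $\tau$ and in the points. For small $\varepsilon$ and large $n$ this is impossible, and Theorem 1.1 is proved. □

## 3. Proof of Theorem 1.2.

Constants in this section are absolute. Call a piecewise linear function $f$ on $[0,1]$ *admissible* if $|f|\le3$, $|f'|\le2$, and $f'$ has total variation at most $1$. A *graph region* is a set $\{x\in I,\ y\le f(x)\}$ or $\{y\in I,\ x\le f(y)\}$, where $f$ is admissible and $I\subset[0,1]$ is an interval.

**LEMMA 3.1.** *For any finite point set in $K$, the discrepancy over $\mathscr P_1$ is at most $C$ times the discrepancy over graph regions.*

**PROOF.** Cut the boundary of $A\in\mathscr P_1$ at vertices into boundedly many arcs, each turning by at most $\frac1{10}$ in total. Each arc is a graph over one of the axes, with slope at most $2$ and slope variation at most $1$.

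Compute $\chi_A$ as the signed number of crossings of an upward ray. On $K$, a graph over the $x$-axis contributes $\pm\chi_G$ for a graph region $G$. A graph over the $y$-axis can be closed up by two horizontal segments and a vertical segment far to the left. Its contribution on $K$ is then a signed sum of three such indicators.

These identities hold off finitely many lines. After a slight enlargement and a generic small translation of $A$, none of the given points lies on those lines. □

Let $m$ be a large power of $4$ and put $L=\log m$. Divide $K$ into $m^2$ square cells of side $1/m$. Let $M$ be a power of $4$ with $m^2\le M\le m^4$, and let $O$ be a rotation.

For a primitive vector $\mathbf k\in\mathbb Z^2$, taken up to sign, let $d_{\mathbf k}(\alpha)$ be the distance modulo $\pi$ from the angle $\alpha$ to the direction orthogonal to $O\mathbf k$. With $\beta(r)=(1+r/\sqrt m)^{-4}$, define
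$$S(\alpha,V)=\sum_{\mathbf k}\frac{\beta(|\mathbf k|)}{|\mathbf k|}\min\Big\{\frac{\sqrt M}{m},\ \frac1{|\mathbf k|\,(d_{\mathbf k}(\alpha)-2V)_+}\Big\}.$$
A polygonal arc of length $O(1/m)$ is of *type* $(\alpha,V)$ if its direction angle stays within $V$ of $\alpha$ and has total variation at most $V$.

**LEMMA 3.2.** *Let $\Lambda=z_0+M^{-1/2}O\mathbb Z^2$. If the oriented boundary of a bounded set $B$ consists of boundedly many arcs, of types $(\alpha_j,V_j)$, then*
$$|\#(\Lambda\cap B)-M\lambda(B)|\le CM^{1/2}m^{-3/2}+C\sum_jS(\alpha_j,V_j).$$

**PROOF.** Let $\varphi$ be a smooth even probability density that is positive exactly on the open unit disc. Put $\delta=(Mm)^{-1/2}$ and $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$. Then
$$|\chi_B-\chi_B*\varphi_\delta|\le C\delta\sum_jds_j*\varphi_{4\delta},$$
where $ds_j$ is length measure on the $j$th arc, prolonged straight to length $\delta$ if it is shorter.

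Apply Poisson summation to $\chi_B*\varphi_\delta$ and to the right side. The zero frequencies give $M\lambda(B)$ and $O(M\delta/m)$. Convert $\hat\chi_B$ to a boundary integral by the divergence theorem, and group the multiples of each $\zeta=\sqrt M\,O\mathbf k$. Each arc and each $\mathbf k$ then contribute terms of the form
$$\frac M{|\zeta|}\int\psi(\zeta\cdot(z-z_0))\,\mathfrak a(z)\,ds.\tag{17}$$
Here $\mathfrak a$ is either $1$ or the normal component of $\zeta/|\zeta|$. Up to a constant and a reflection, $\psi(u)$ is
$$\sum_{p\ne0}\hat\varphi(p\delta\zeta)\frac{e^{2\pi ipu}}{2\pi ip}\qquad\text{or}\qquad\delta|\zeta|\sum_{p\ne0}\hat\varphi(4p\delta\zeta)e^{2\pi ipu}.$$

The first series is a sawtooth function convolved with a probability measure, so it is bounded. Since $\hat\varphi$ decays rapidly and $\delta|\zeta|=|\mathbf k|/\sqrt m$, both series are $O(\beta(|\mathbf k|))$. They are periodic with mean zero, so their primitives obey the same bound. In particular, the integral in (17) is $O(\beta/m)$.

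Suppose $d=d_{\mathbf k}(\alpha_j)>2V_j$, and let $\mathbf t$ be the unit tangent. Then $\mathfrak a/(\zeta\cdot\mathbf t)$ has supremum and total variation $O(1/(|\zeta|d))$. Integration by parts bounds the integral by $O(\beta/(|\zeta|d))$. These two estimates prove the lemma. □

We shall give each cell $Q$ its own rotation $O_Q$, and write $S_Q$ for the corresponding sum. For dyadic $q\ge1$, let $Z_{Q,q}(\alpha,r)$ be the number of $\mathbf k$ with $q\le|\mathbf k|<2q$ and $d_{\mathbf k}(\alpha)\le r$.

For admissible $f$, let $\mathscr Q(f)$ be the set of cells whose closure meets the graph of $f$. It has $O(1)$ cells in each column. For $Q\in\mathscr Q(f)$, let $\alpha_Q$ be one of the direction angles of the graph over the open column of $Q$, and let $V_Q$ be their total variation there.

**LEMMA 3.3.** *Fix a constant $C_0$. For large $m$ there are rotations $O_Q$ such that*
$$S_Q(0,0)+S_Q(\pi/2,0)\le CL^2\tag{18}$$
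*for all $Q$ and $M$, and*
$$\sum_{Q\in\mathscr Q(f)}Z_{Q,q}(\alpha_Q,\,C_0V_Q+d)\le Cq(\sqrt m+q+mqd)\tag{19}$$
*for all admissible $f$, all dyadic $q\ge1$ and all dyadic $d\in[1/(mq),2]$. The same holds with the axes interchanged.*

**PROOF.** The left side of (18) is largest for $M=m^4$. Its mean under a uniform rotation is at most
$$C\sum_{\mathbf k}\beta(|\mathbf k|)|\mathbf k|^{-2}\log(2m|\mathbf k|)\le CL^2.$$
So, for a suitable $C$, at least half of all rotations satisfy (18). Choose the $O_Q$ independently and uniformly among these. Then
$$\mathbb P(Z_{Q,q}(\alpha,r)>0)\le Cq^2r.\tag{20}$$

Distinct directions with $|\mathbf k|<2q$ differ by at least $1/(4q^2)$. Hence $Z\le\chi\{Z>0\}+Cq^2r$. Since $\sum V_Q\le C$, this proves (19) for $q>\sqrt m$. For $q\le\sqrt m$ it remains to count the cells with $Z>0$.

Group the columns into $J=q\sqrt m$ equal blocks. In block $p$, round one direction angle of the graph to a multiple $\alpha^{(p)}$ of $1/J$. Round the variation of the angle up to a positive multiple $V^{(p)}$ of $1/J$. Then
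$$\sum_pV^{(p)}+\sum_p|\alpha^{(p+1)}-\alpha^{(p)}|\le C,$$
so there are at most $e^{CJ}$ possible lists of these numbers.

Admissible functions are differences of bounded Lipschitz convex functions. By Bronshtein (1976), they have a $1/m$-net in the uniform norm with at most $e^{C\sqrt m}$ elements. Thus $\mathscr Q(f)$ lies in one of $e^{C\sqrt m}$ fixed sets, each having $O(1)$ cells per column.

Fix such a set, such a list, and $d$. Let $X$ count the cells of the set with $Z_{Q,q}(\alpha^{(p)},(C_0+2)V^{(p)}+d)>0$, where $p$ is the block of $Q$. This dominates the count we need. It is a sum of independent indicators, and (20) gives
$$\mathbb EX\le Cq^2(m/J+md)=C(q\sqrt m+mq^2d).$$
Now use $\mathbb P(X\ge2\mathbb EX+u)\le e^{-u}$, with $u$ a large multiple of $q\sqrt m$. The union over all choices, all $q$ and $d$, and both axes has probability tending to $0$. □

Fix these rotations, with $C_0$ large. Let $\Lambda_Q$ be any translate of $M^{-1/2}O_Q\mathbb Z^2$, and put
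$$\Delta_Q(G)=\#(\Lambda_Q\cap Q\cap G)-M\lambda(Q\cap G).$$
A *boundary cell* of $G$ is a cell whose closure meets $\partial G$. A graph region has $O(m)$ of them.

**LEMMA 3.4.** *We have $|\Delta_Q(Q)|\le C(L^2+M^{1/2}m^{-3/2})$. For every graph region $G$, the sum over its boundary cells satisfies*
$$\sum_Q|\Delta_Q(G)|\le C\big(mL^2+L(M/m)^{1/2}\big).$$

**PROOF.** The first bound follows from Lemma 3.2 and (18). The same bound holds for any axis-parallel rectangle within a cell. So it suffices to consider $G=\{x\in I,\ y\le f(x)\}$ and $Q\in\mathscr Q(f)$.

We claim that $Q\cap G$ is bounded by boundedly many axis-parallel segments and at most one arc of type $(\alpha_Q,CV_Q)$. This is clear if $f$ is strictly monotone over the column. Otherwise $|f'|\le CV_Q$ there, and $f=f_1-f_2$ with $f_1,f_2$ convex of slope $O(V_Q)$. The identities
$$\max(f,b)=\max(f_1,f_2+b)-f_2,\qquad\min(f,b)=f_1-\max(f_2,f_1-b)$$
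show that the truncation of $f$ to the height range of $Q$ has the same form. Its graph is the required arc.

By Lemma 3.2 and (18), it remains to bound $\sum_QS_Q(\alpha_Q,CV_Q)$. Put $d_q=m/(q\sqrt M)$. The terms of $S_Q$ with $q\le|\mathbf k|<2q$ sum to at most
$$C\beta(q)\frac{\sqrt M}{mq}\sum_{h\ge0,\ 2^hd_q\le2}2^{-h}Z_{Q,q}(\alpha_Q,\,C_0V_Q+2^hd_q).$$
By (19), the total is at most
$$C\sum_q\beta(q)\Big[(M/m)^{1/2}+\frac{q\sqrt M}m+m\log(mq)\Big]\le C\big(L(M/m)^{1/2}+mL^2\big).\qquad\square$$

To construct the sequence, let $N$ be a large power of $4$. Choose $m\asymp N^{1/3}(\log N)^{-4/3}$, and write $N=4^sm^2$. In the cell $Q$ use the lattice $\Lambda=N^{-1/2}O_Q\mathbb Z^2$.

Order the $4^s$ cosets of $2^s\Lambda$ in $\Lambda$ along the tree of cosets of $\Lambda\supset2\Lambda\supset\cdots\supset2^s\Lambda$. The first $p$ of them then form a disjoint union of cosets of the lattices $2^i\Lambda$, with at most three for each $i$. List their points in $Q$ in this order, and append arbitrary points of $Q$ if the list is shorter than $4^s$. By Lemma 3.4, the first $p$ cosets supply $p+O(E)$ points, where $E=L^3+N^{1/2}m^{-3/2}$.

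Form a block of $N$ points as follows. At step $i=0,\dots,N-1$, take the next unused point from the cell in column $i\bmod m$ whose row is the binary reversal of $\lfloor i/m\rfloor\bmod m$.

After $n\le N$ steps, every cell has received $p$ or $p+1$ points, where $p=\lfloor n/m^2\rfloor$. Every vertical run of cells has received its share up to $O(L)$, by the discrepancy bound for the van der Corput sequence (Kuipers and Niederreiter (1974), Chapter 2).

Let $G$ be a graph region. Its non-boundary cells form $O(m)$ vertical runs, which contribute a counting error $O(mL)$. In each boundary cell, replace the points received by those of the first $p$ cosets, at a cost $O(E)$. Then apply Lemma 3.4 with $M=N4^{-i}$ for $0\le i\le s$. The total counting error is at most
$$C\big(mL^3+L(N/m)^{1/2}\big)\le CN^{1/3}(\log N)^{5/3}.$$
Concatenate the blocks for successive powers $N$ of $4$, sum these errors, and apply Lemma 3.1. This proves Theorem 1.2. □

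## 4. Proof of Theorem 1.3.

(a) Let $b\ne0$ be the Laplacian of a smooth function supported in the interior of $K$, with $|b|\le1$. For a dyadic cell $Q$, let $b_Q$ be $b$ translated and dilated to $Q$. With independent fair signs $\xi_Q$, put
$$f=1+\sum_{j\ge1}\varepsilon_j\sum_{Q\text{ of side }2^{-j}}\xi_Qb_Q,\qquad\varepsilon_j=\frac{\varepsilon}{2j^2}.$$
This is a continuous probability density with $|f-1|\le\varepsilon$. Let $\mu$ be its measure.

Fix $n$ points and a large $j$. Put $h=2^{-j}$, $p=\lceil h^{-1/2}\rceil$ and $\sigma=\mu_n^\omega-\mu$. Inscribe a regular $p$-gon in a unit circle. On each side erect the triangle whose apex is the midpoint of the corresponding arc. The polygon together with any collection of these triangles is convex. Hence the values of $\sigma$ on the triangles have absolute sum at most $4D_n$.

Let $T_\alpha$ be one of the triangles, rotated through $\alpha$. Averaging over rigid motions gives
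$$F\equiv\int_0^{2\pi}\!\!\int_{\mathbb R^2}|\sigma(z+T_\alpha)|\,dz\,d\alpha\le Ch^{1/2}D_n.\tag{21}$$
Condition on all signs outside level $j$. Then $F$ is a convex function of the $h^{-2}$ signs of level $j$.

First we bound its mean from below. Put $v(z,\alpha)=\sum_Q(\int_{z+T_\alpha}b_Q)^2$, summed over level $j$. The triangle has base of order $h^{1/2}$ and height asymptotic to $\pi^2h/2$, so $v\le Ch^{7/2}$. On a cell meeting the middle third of its base, the triangle coincides with a half-plane. The integrals of $b$ over half-planes do not all vanish, so $\iint v\ge ch^{7/2}$. Thus $\iint v^{1/2}\ge ch^{7/4}$. By symmetry and Khintchine's inequality,
$$\mathbb EF\ge c\,\varepsilon_jh^{7/4}.$$

Next we bound its Lipschitz constant. The divergence theorem, applied to the three sides, gives
$$\int_0^{2\pi}|\hat\chi_{T_\alpha}(\zeta)|^2\,d\alpha\le Ch^{1/2}|\zeta|^{-3}.$$
Let $g=\sum c_Qb_Q$ with real $c_Q$. Since $b$ is a Laplacian,
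$$\int|\hat g|^2\le Ch^2\sum c_Q^2,\qquad\int|\hat g|^2|\zeta|^{-4}\le Ch^6\sum c_Q^2.$$
By Hölder's inequality and Plancherel's theorem, $\iint(\int_{z+T_\alpha}g)^2\le Ch^{11/2}\sum c_Q^2$. The relevant $z$ lie in a bounded set, so $F$ has Euclidean Lipschitz constant at most $C\varepsilon_jh^{11/4}$.

A convex function of independent signs with Lipschitz constant $\Lambda$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/\Lambda^2}$ (Talagrand (1995)). With (21), this gives
$$\mathbb P(D_n\le c\,\varepsilon_jh^{5/4})\le Ce^{-c/h^2}.$$

Choose $j$ so that $h^{-2}$ lies between $C_1n\log n$ and $4C_1n\log n$, with $C_1$ large. Take a union bound over the at most $(n+1)^{2n}$ configurations in $K\cap n^{-1}\mathbb Z^2$, and apply the Borel–Cantelli lemma. Almost surely, for all large $n$, each such configuration has
$$D_n\ge c\,\varepsilon\,n^{-5/8}(\log n)^{-21/8}.$$
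Moving arbitrary points to this grid changes $D_n$ by $O(1/n)$, as one sees from inner and outer parallel sets. Small $n$ are covered by $D_n\ge1/n$. This proves (a).

(b) Divide $K$ into $\lceil\sqrt n\rceil^2$ equal cells, ordered so that consecutive cells share a side. Splitting the mass along this order gives $\mu=n^{-1}\sum_{i=1}^n\nu_i$. Each $\nu_i$ is a probability measure carried by a run of consecutive cells, and by (3) each cell belongs to $O(1)$ runs. Choose independent points $\mathbf x_i$ with laws $\nu_i$.

The boundary of a convex set meets $O(\sqrt n)$ runs. Hence, for convex $A$ and $A'$,
$$\sum_i\operatorname{Var}(\chi_A(\mathbf x_i)-\chi_{A'}(\mathbf x_i))\le C\min\{\sqrt n,\ n\lambda(A\triangle A')\}.$$
By Bronshtein (1976), for each $w\le1$ there are at most $e^{Cw^{-1/2}}$ pairs of convex sets $A^-\subset A^+$, with $\lambda(A^+\setminus A^-)\le w$, such that every convex subset of $K$ lies between the members of some pair.

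Chain the upper sets, and separately the lower sets, through dyadic $w$ from $1$ down to $w_1\asymp n^{-5/8}$. Bernstein's inequality and a union bound at each level give
$$n\,\mathbb ED_n\le Cnw_1+C\sum_{w_1\le w\le1}\Big[w^{-1/4}\min\{\sqrt n,nw\}^{1/2}+w^{-1/2}\Big]\le Cn^{3/8}.$$
Some realization therefore has $D_n\le Cn^{-5/8}$. □
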